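# Random Algorithms Beat Deterministic Ones at Maintaining a Weighted Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to maintain a light feedback vertex set of an arbitrary vertex-weighted graph, and hence a loop cutset of a Bayesian network, while edges are inserted and deleted. Our deterministic algorithm, called MAINTAIN, stays within a factor $3+\epsilon$ of the minimum weight. It takes $O(\epsilon^{-2}\log^3N)$ steps per update in the worst case and changes $O(\epsilon^{-1}\log N)$ vertices per update on average, where $N$ bounds the size of the graph. Although a factor of 2 is attainable on a fixed graph, we prove under the Unique Games Conjecture that 3 is optimal for deterministic polynomial-time algorithms that make few changes. We also show that a random variant, called RANDMAINTAIN, has expected ratio $4\ln2+\epsilon\approx2.773$ with polylogarithmic time and changes, and that no such random algorithm attains 2.31.

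## 1 Introduction

Pearl's method of conditioning performs inference in a Bayesian network by enumerating the assignments to a loop cutset [Pe88]. Choosing the cutset reduces to the *Weighted Feedback Vertex Set (WFVS) Problem*, which asks for a lightest set of vertices that meets every cycle of an undirected graph [BGNR98]. Becker, Bar-Yehuda and Geiger designed random algorithms for this problem, and found in experiments that they produce lighter cutsets than the best deterministic algorithms [BBG99].

Can such an advantage be proved? For the worst-case approximation ratio on a fixed graph there is no room for it. Deterministic algorithms attain ratio 2 [BG96, BBF99], and the hardness of vertex cover excludes anything better, with or without random bits.

In this paper we prove that the advantage does exist when the graph changes, as it does during a search over network structures. The algorithm must now hold a solution after every insertion or deletion of an edge. It should also have small *recourse*, that is, it should change few vertices per update. Our results for arbitrary weights are as follows.

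| Task | Ratio achieved | Ratios excluded |
|---|---|---|
| Estimating the minimum weight | $2+\epsilon$ | below 2 (known) |
| Maintaining a solution, random | $4\ln2+\epsilon$ | up to 2.31 |
| Maintaining a solution, deterministic | $3+\epsilon$ | below 3 |

The algorithms have polylogarithmic update time and recourse, independent of the weights. The lower bounds rest on the hardness of vertex cover. They hold even if the update time is any polynomial and the recourse is a small power of the number of vertices. The deterministic threshold is thus exactly 3. The random threshold lies strictly between 2 and 3, and we do not determine it.

Earlier dynamic algorithms for feedback vertex sets require a small solution or a restricted graph. Iwata and Oka treat a solution of size $k$ in graphs of bounded degree [IO14]. Alman, Mnich and Vassilevska Williams treat all graphs, with amortized update time $2^{O(k\log k)}\log^{O(1)}N$ [AMV17]. Bertram, Haun, Jensen and Korhonen approximate the unweighted optimum within a constant on graphs that exclude a topological minor [BHJK25]. We know of no published algorithm with constant ratio and polylogarithmic update time for general weighted graphs. Weighted vertex cover shows no gap like the one above, since a ratio of $2+\epsilon$ can be maintained deterministically [BHN19].

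The gap comes from a choice between renting and buying. Many light vertices may break the same cycles as a few heavy ones. An algorithm that takes the light vertices cannot afford to remove them each time the heavy ones become briefly necessary. Its light vertices are therefore a rent that is not refunded, on top of the factor 2 that it loses on the heavy ones.

We build on several known ideas. Weights are reduced by the local ratio method [BE85], in proportion to a degree as in [BG96, BBF99, CGHW98]. Measuring that degree by the cyclomatic number follows Fujito [Fu99]. Lazy rebuilding and rebuilding in the background are used for matching and set cover in [GP13, BHN19, SUZ24]. Our random thresholds are modeled on the solution of the ski rental problem [KMMO94].

Section 2 defines the problem and states the results that we cite. Section 3 gives the algorithms and their analysis, and Section 4 proves the lower bounds.

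## 2 Background: The dynamic WFVS problem

Graphs may have parallel edges and self-loops. A *feedback vertex set* (FVS) is a set of vertices that meets every cycle. For a function $f$ on vertices we write $f(X)=\sum_{v\in X}f(v)$.

A set $V$ of $n$ vertices and weights $w:V\to(0,\infty]$ are fixed. The graph $G_0$ has no edges, and $G_t$ is obtained from $G_{t-1}$ by inserting or deleting one edge. We assume that every cycle has a vertex of finite weight, and that $N$ bounds the number of vertices plus edges at all times. The minimum weight of a FVS of $G_t$ is denoted by $\mathrm{OPT}_t$.

An algorithm starts with the empty set and holds a FVS of $G_t$ at every time $t$. It has *ratio* $\rho$ if this set weighs at most $\rho\,\mathrm{OPT}_t$. It has *recourse* $a$ if, for every $t$, the first $t$ updates cause at most $at$ additions and removals of vertices. For a random algorithm both quantities are expectations, and the bounds must hold for every update sequence that is fixed in advance. Arithmetic operations have unit cost.

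Loop cutsets are a special case [BGNR98]. Replace each variable $v$ by two adjacent vertices $v_{\rm in}$ and $v_{\rm out}$, and each arc $u\to v$ by an edge $u_{\rm out}v_{\rm in}$. Give $v_{\rm in}$ infinite weight, and give $v_{\rm out}$ the logarithm of the domain size of $v$. Loop cutsets then correspond to feedback vertex sets of finite weight, and changing an arc changes one edge.

We use two standard data structures.

* *Dynamic trees* store a forest with numbers on its vertices [ST83, AHLT05]. In $O(\log N)$ worst-case steps they link or cut an edge, test connectivity, add a constant along a path, or find the first minimum or the first edge of a path.
* *Persistence* is obtained by keeping the memory of a structure in a balanced tree and copying a path at each write [DSST89]. The whole structure can then be copied in constant time, and all operations slow down by a factor $O(\log N)$.

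We also use two hardness results. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\alpha<2$.

* **(H1)** Vertex cover has no random polynomial-time $\alpha$-approximation [KR08].
* **(H2)** For some $\Delta=\Delta(\alpha)$, vertex cover has no polynomial-time $\alpha$-approximation on graphs of maximum degree $\Delta$ [AKS11].

A recent preprint removes the Unique Games Conjecture from (H1) [Op26].

## 3 Algorithms for the dynamic WFVS problem

Section 3.1 describes a weight reduction whose guarantees survive a limited number of updates. Section 3.2 schedules these reductions, and Section 3.3 adds random choices. Throughout, $0<\epsilon\le1/10$.

### 3.1 The basic step

The *cyclomatic number* $\mu(S)$ of a graph $S$ is the dimension of its cycle space, or equivalently the number of edges outside a spanning forest. Adding an edge raises it by zero or one. The *cycle degree* of a vertex is
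$$\delta_S(v)=\mu(S)-\mu(S-v).$$
It is positive exactly when $v$ lies on a cycle.

**Lemma 1** *(a) If $S$ is a subgraph of $S'$, then $\delta_S(v)\le\delta_{S'}(v)$. (b) For every vertex set $X$, $\delta_S(X)\ge\mu(S)-\mu(S-X)$.*

**Proof.** The value $\delta_S(v)$ is the dimension of the projection of the cycle space onto the edges at $v$. This gives (a). For (b), delete the vertices of $X$ one at a time and apply (a). □

All our upper bounds come from the next lemma. The case $P=Q=\emptyset$ is essentially the inequality behind the known ratio 2. The random algorithm needs the term for $Q$, a set of vertices that are *not* deleted.

**Lemma 2** *Let $A,P,Q$ be disjoint vertex sets of a graph $S$. Suppose that every $v\in A$ lies on a cycle with no other vertex of $A\cup P$. Then*
$$\delta_S(A)+\delta_S(P)+\tfrac12\delta_S(Q)\le2\mu(S)+|P|+2|Q|.$$

**Proof.** Let $U=A\cup P$, and fix such a cycle for each $v\in A$. Let $B$ range over the blocks of $S$ that contain a cycle, a self-loop being a block of its own. All degrees $d_B(v)$ in $B$ are at least 2. Since each cycle lies in one block,
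$$\mu(S)=\sum_B\mu(B),\qquad \delta_S(v)=\sum_{B\ni v}(d_B(v)-1).$$
Put $q_B=|Q\cap B|$ and $x_B=\sum_{v\in B\setminus U}(d_B(v)-2)$. From $\sum_{v\in B}(d_B(v)-2)=2\mu(B)-2$ we get
$$\delta_S(U)=\sum_B\big(2\mu(B)-2-x_B+|U\cap B|\big).$$
The incidence graph between vertices and blocks is a forest. Hence
$$\sum_B(|U\cap B|+q_B-1)\le|U|+|Q|,\qquad \sum_B\max(q_B-1,0)\le|Q|.$$
The first of these inequalities gives
$$\delta_S(U)\le2\mu(S)+|U|+|Q|-\sum_B(1+x_B+q_B).\tag{1}$$

Let $a_B$ count the vertices of $A$ whose cycle lies in $B$. We claim that
$$a_B+\tfrac12\sum_{v\in Q\cap B}(d_B(v)-1)\le1+x_B+q_B+\max(q_B-1,0).\tag{2}$$
Summing (2) over the blocks and adding (1) proves the lemma.

If $|U\cap B|\le1$, then $a_B\le1$ and (2) is immediate. Otherwise consider a component $C$ of $B-U$. Let $x_C$ and $q_C$ be its contributions to $x_B$ and $q_B$. Let $e_C$ count the edges of $B$ from $C$ to $U$, and let $j_C$ count the vertices of $U$ that receive at least two of them. Then $a_B\le\sum_Cj_C$.

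Since $C$ is connected, $x_C\ge e_C-2$. Since $B$ has no cut vertex, $C$ has at least two neighbors in $U$, so $e_C\ge j_C+2$. Also $e_C\ge2j_C$. Thus $j_C\le\min(x_C,\ x_C/2+1)$.

If $q_C=0$, the contribution of $C$ to the left side of (2) is at most $x_C$. If $q_C\ge1$, it is at most $(x_C/2+1)+(x_C+q_C)/2\le x_C+2q_C$. The left side of (2) is therefore at most $x_B+2q_B$, which proves the claim. □

Lemma 2 takes the place of the degree bound in [BBG99, Lemma 5], which we do not use. The constant 6 in that bound is too small: the Petersen graph with every edge subdivided has degree sum 60, and it has a FVS of degree sum 9.

**ALGORITHM Round$(S,w')$**

**Input:** *A graph $S$ with a cycle, and residual weights $w'\ge0$.*
**Output:** *A set $Z$ of chosen vertices, a number $y$, and charges $c(v)$.*

1. Sort the vertices with $\delta_S(v)>0$ as $v_1,v_2,\ldots$ by nondecreasing $w'(v)/\delta_S(v)$.
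2. Find the least $k$ with $\mu(S-\{v_1,\ldots,v_k\})\le(1-\epsilon)\mu(S)$. Set $y\leftarrow w'(v_k)/\delta_S(v_k)$.
3. For every $v$, set $c(v)\leftarrow\min(w'(v),\,y\delta_S(v))$ and subtract $c(v)$ from $w'(v)$.
4. Let $Z$ consist of those $v_l$, $l\le k$, that lie on a cycle of $S-\{v_1,\ldots,v_{l-1}\}$.
5. Delete from $S$ all edges that have an endpoint in $Z$ and lie on a cycle.

The number $y$ is finite, because the vertices of finite weight come first and meet all cycles. Every chosen vertex ends with residual weight zero.

**Lemma 3** *Let a round turn $S$ into $S'$. Then $\mu(S')\le(1-\epsilon)\mu(S)$ and $|Z|\le\mu(S)-\mu(S')$. Moreover, every vertex set $X$ satisfies*
$$c(X)\ge y\big((1-\epsilon)\mu(S)-\mu(S-X)\big).$$

**Proof.** If a cycle meets $\{v_1,\ldots,v_k\}$, its first vertex in this list is chosen. Hence $S'$ and $S-\{v_1,\ldots,v_k\}$ have the same cycles. When the $v_l$ are deleted in order, each chosen one lowers $\mu$. This proves the first two claims.

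Let $W=\{v_1,\ldots,v_{k-1}\}$. Outside $W$ we have $c(v)=y\delta_S(v)$. By Lemma 1,
$$c(X)\ge y\,\delta_{S-W}(X\setminus W)\ge y\big(\mu(S-W)-\mu(S-X)\big),$$
and $\mu(S-W)>(1-\epsilon)\mu(S)$ by the choice of $k$. □

### 3.2 The deterministic algorithm

A *state* for time $t$ consists of a working graph $H$, residual weights, a list $F$ of vertices, and a number $Y$. It satisfies the invariant
$$H\subseteq G_t,\ \text{ and every edge of }G_t\text{ outside }H\text{ has an endpoint in }F.\tag{3}$$
A round on $H$ adds $y\mu(H)$ to $Y$, with $\mu(H)$ taken before the round. It also appends to $F$ the chosen vertices that are not already there. This preserves (3).

We store $H$ as a forest $T$, held in dynamic trees, together with a list of *extra edges*. To *advance* a state by one update, we add an inserted edge to the extra edges, or remove a deleted edge from $H$ if it is there. This also preserves (3). States are persistent.

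The cost of a round can be made to depend on the number of extra edges, however large $T$ is. We use the usual compression of a forest; see [ABT20], and [AMV17] for a similar device. Call the endpoints of the extra edges *terminals*. Further terminals may be added when needed. Let $T'$ be the union of the paths of $T$ between terminals. Every cycle of $H$ consists of extra edges and edges of $T'$.

The terminals and the vertices of degree at least 3 in $T'$ divide $T'$ into paths. On each path with inner vertices, select a *representative*: an inner vertex of least residual weight, taken from $F$ if possible. The *skeleton* has all these vertices, the extra edges, and one edge for each subpath of $T'$ between consecutive skeleton vertices.

With $q$ terminals, the skeleton is found by $O(q)$ tree operations. Root each tree that has a terminal at one of its terminals, and mark the root. For each other terminal, find the first marked vertex on its path to the root, and mark that path. The vertices found include all vertices of degree at least 3 in $T'$. Next, with only these vertices and the terminals marked, find for each one the next marked vertex toward the root. This gives the paths, and minimum queries give the representatives. Finally, erase the marks.

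**Lemma 4** *Given a state with fewer than $3\cdot2^j$ extra edges, one can apply rounds until $\mu(H)<2^j$, and leave exactly $\mu(H)$ extra edges, in $O(\epsilon^{-1}2^j\log^2N)$ steps. There are at most $2/\epsilon$ rounds.*

**Proof.** The number of rounds follows from Lemma 3. We run them on the skeleton, which has size $O(2^j)$. All inner vertices of a path lie on the same cycles. In every round they therefore have the same cycle degree, zero or one, and the representative remains a lightest one. Breaking ties in its favor ensures that only skeleton vertices are chosen.

A round takes $O(2^j\log N)$ steps. The blocks give the cycle degrees. After sorting, steps 2 and 4 are carried out by inserting the vertices in reverse order into a union-find structure.

When the rounds end, subtract from the inner vertices of each path their common total of $y\delta$, reading a negative weight as zero. Update the other skeleton vertices individually. For each deleted skeleton edge, delete the corresponding edge of $H$ at each endpoint that was chosen in that round. Finally, scan the extra edges and link each one that joins two different trees. These are $O(2^j)$ tree operations, each costing $O(\log^2N)$ with persistence. □

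The algorithm has levels $L,\ldots,0$, where $L=\lfloor\log_2N\rfloor$. Level $j$ brings the cyclomatic number below $2^j$. It works with period $p_j=\lceil\epsilon2^{j-2}\rceil$. An additional level $L+1$ always holds the state with $H=G_t$, all edges extra, the original weights, $F=\emptyset$ and $Y=0$. At time 0 every level holds this state, which takes near-linear time to set up.

**ALGORITHM Maintain**

**Input:** *The update that produces $G_t$.*
**Output:** *A FVS $F$ of $G_t$ and a number $Y$.*

1. Advance the state of level $L+1$.
2. **For** $j=L,\ldots,0$:
   * If $p_j$ divides $t$, start a *job* with *stamp* $t$. The job copies the latest finished state of level $j+1$, advances it to time $t$, and applies Lemma 4.
   * Perform a $1/p_j$ fraction of the work allowed for the current job of level $j$. A job with stamp $s$ counts as finished at time $s+p_j-1$.
3. **Return** the list $F$ and the number $Y$ of the latest state of level 0.

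The list is returned by a pointer. The changes to it can also be reported one by one, within the same time bound amortized.

**Theorem 5** *MAINTAIN takes $O(\epsilon^{-2}\log^3N)$ steps per update in the worst case, and has recourse $O(\epsilon^{-1}\log N)$. At every time $t$, the set $F$ is a FVS of $G_t$, and*
$$(1-2\epsilon)Y\le\mathrm{OPT}_t\le(2+2\epsilon)Y,\qquad w(F)\le(3+\epsilon)Y.$$

**Proof.** The stamp of the latest finished state of level $j$ is at most $2(p_j-1)<\epsilon2^{j-1}$ updates old. A job of level $j$ thus has fewer than $2^{j+1}+\epsilon2^j$ extra edges after advancing, and Lemma 4 applies. Since $2^j/p_j\le4/\epsilon$, the time bound follows.

Fix $t$. The returned state descends from a chain of jobs, one per level, with stamps $t_L\le\cdots\le t_0=t$. Summing the delays gives
$$t-t_j<\epsilon2^j.\tag{4}$$
At level 0 the working graph is a forest, so $F$ is a FVS by (3).

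As $t$ grows, $t_j$ is nondecreasing and is a multiple of $p_j$. It therefore changes at most $t/p_j$ times in the first $t$ updates. A job of level $j$ chooses fewer than $3\cdot2^j$ vertices, and $F$ is the union of the sets chosen along the chain. This gives the recourse bound.

Number the rounds of the chain in order. For round $i$, let $S_i$ be its input graph, $\mu_i=\mu(S_i)$ and $\delta_i=\delta_{S_i}$, and let $y_i,c_i$ be its outputs. Thus $Y=\sum_iy_i\mu_i$. Let $F_i$ be the set of vertices first chosen in round $i$ or later. The charge $c_i$ vanishes on $F\setminus F_i$. Also $\sum_ic_i(v)\le w(v)$, with equality for $v\in F$.

A round of level $j$ has $\mu_i\ge2^j$. By (4), fewer than $\epsilon\mu_i$ updates have occurred since $t_j$. Let $S_i^+$ be $S_i$ together with all edges inserted since then. By (3),
$$\mu(S_i^+)\le(1+\epsilon)\mu_i,\qquad G_s-(F\setminus F_i)\subseteq S_i^+\quad(t_j\le s\le t).\tag{5}$$

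Let $F^*$ be a minimum weight FVS of $G_t$. The graph $S_i-F^*$ becomes a forest when the edges deleted since $t_j$ are removed, so $\mu(S_i-F^*)\le\epsilon\mu_i$. Lemma 3 gives $c_i(F^*)\ge(1-2\epsilon)y_i\mu_i$. Summing over $i$ gives $\mathrm{OPT}_t\ge(1-2\epsilon)Y$.

From round $i$ to the end of the chain, the cyclomatic number of the working graph goes from $\mu_i$ to zero. Insertions raise it by at most $\epsilon\mu_i$ in total. Hence $|F_i|\le(1+\epsilon)\mu_i$ by Lemma 3. Lemma 2, with $P=F_i$ and $A=Q=\emptyset$, gives
$$c_i(F)\le y_i\delta_i(F_i)\le(3+\epsilon)y_i\mu_i.\tag{6}$$
Summing over $i$ gives $w(F)\le(3+\epsilon)Y$.

For the remaining inequality, scan $F$ in reverse order and drop each vertex whose removal leaves a FVS of $G_t$. This is done only in the analysis. Call the result $F'$. Each $v\in F'\cap F_i$ lies on a cycle that avoids $F'\setminus\{v\}$ and $F\setminus F_i$. By (5) this cycle lies in $S_i^+$. Lemmas 1(a) and 2, with $A=F'\cap F_i$, give $c_i(F')\le2y_i\mu(S_i^+)$. Hence $\mathrm{OPT}_t\le w(F')\le(2+2\epsilon)Y$. □

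### 3.3 The random algorithm

The set $F'$ in the last proof has ratio close to 2, but one update can change it completely. We shall drop vertices only within bands of consecutive levels. A band cannot rely on the choices of lower levels, which change too often. Instead it buys some vertices of large cycle degree before they are chosen, and relies on those.

RANDMAINTAIN runs MAINTAIN unchanged and computes a different output from its states. Let $g=O(\epsilon^{-1}\log\epsilon^{-1})$ be an integer with $\lceil\log_2(g/\epsilon^3)\rceil\le\epsilon g$. At the start, draw an offset $\sigma$ uniformly from $\{0,\ldots,g-1\}$. Also draw an independent uniform threshold $\theta_v\in(0,1]$ for every vertex. Define
$$\varphi(x)=2^x-1,\qquad\kappa=\varphi'(1)=2\ln2.$$

Divide the levels $0,\ldots,L$ into intervals, called *bands*, whose lowest levels are 0 and the levels congruent to $\sigma$ modulo $g$. Consider the jobs of one band in a chain. Let $j$ be its lowest level and let $r=2^j-1$. We use the following terms.

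* $F^-$ is the set of vertices chosen before the band, and $Z$ is the set first chosen in it.
* A vertex $v\notin F^-$ is a *hub* if $r(\delta_i(v)-1)\ge\epsilon\mu_i$ in some round $i$ of the band.
* A round of the band is *good* if its level $l$ satisfies $2^l\ge gr/\epsilon^3$, and *bad* otherwise.
* A charge $c_i(v)$ is *counted* if round $i$ is good and $v$ is a hub of its band.

Let $\lambda(v)$ be the sum of the counted charges of $v$ in the chain, up to the end of the band. The job of level $j$ ends with the following procedure.

**ALGORITHM Thin**

**Input:** *The jobs of a band whose lowest level has stamp $t_j$.*
**Output:** *A set $P$ of bought hubs and a set $A$ of kept vertices.*

1. $P\leftarrow$ the hubs $v$ such that $v\in Z$ or $\theta_v\le\varphi(\lambda(v)/w(v))$.
2. $A\leftarrow Z\setminus P$.
3. **For** each $v\in A$, in reverse order of choice: if $v$ lies on no cycle of $G_{t_j}-F^--P-(A\setminus\{v\})$, remove $v$ from $A$ and call it *released*.

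Releasing a vertex creates no cycle. At the end, therefore, no released vertex lies on a cycle of $G_{t_j}-F^--P-A$.

To implement THIN, copy the state just above the band and advance it to time $t_j$. By (3), its working graph agrees with $G_{t_j}$ outside $F^-$. Form its skeleton, with $Z$ and the hubs as additional terminals. A path has an inner vertex in $F^-$ exactly when its representative is in $F^-$. Hence step 3 can be done on the skeleton by union-find. Then delete the skeleton edges at $F^-\cup P\cup A$, and carry these deletions to the copy as in Lemma 4. Keep a spanning forest of the resulting graph, called the *guard* of the band.

The guard protects against later insertions. It becomes part of the state, and it is updated whenever a lower level advances that state. It ignores deletions, and treats an inserted edge $e$ as follows.

* If $e$ joins two trees, link it.
* If $e$ closes a cycle with no released vertex, do nothing.
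* Otherwise *recall* one released vertex $v$ of this cycle, by a fixed rule, so that $v$ is no longer released. Add $e$, and remove an edge of the cycle at $v$.

The output of the band consists of $P$, $A$ and its recalled vertices. RANDMAINTAIN returns the union $\widehat F$ of the outputs of the bands in the current chain.

**Theorem 6** *RANDMAINTAIN takes $\epsilon^{-O(1/\epsilon)}\log^4N$ steps per update in the worst case, and has recourse $\epsilon^{-O(1/\epsilon)}\log N$. The set $\widehat F$ is always a FVS of $G_t$. For every fixed update sequence and every $t$,*
$$\mathbb E\,w(\widehat F)\le\kappa(2+20\epsilon)Y\le(4\ln2+O(\epsilon))\,\mathrm{OPT}_t.$$

**Proof.** We first show that $\widehat F$ is a FVS. Each guard has the following property. Every current edge has an endpoint in $F^-$ or in the output of the band, or belongs to the guard, or closes with the guard a cycle that has no released vertex. This holds after THIN. It is preserved by a recall, because an edge at a released vertex lies on none of these cycles.

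A cycle of $G_t$ that avoids $F^-$ and the output of the band is thus a sum, modulo 2, of cycles with no released vertex. So it has no released vertex itself, and it misses $Z$. Every cycle of $G_t$ meets $F$. The first band that chooses one of its vertices must therefore output one of its vertices.

We next bound the resources. By Lemma 2, $\sum_{v\in X}(\delta_i(v)-1)\le2\mu_i$ for every set $X$. Each round thus contributes at most $2r/\epsilon$ hubs. A band has at most $2g/\epsilon$ rounds, so
$$\text{a band has at most }4gr/\epsilon^2\text{ hubs.}\tag{7}$$
A hub has cycle degree at least 2 in the round that qualifies it, so it is a skeleton vertex of that job. The good rounds are those of the top levels of the band. The counted charges of a hub of finite weight are therefore a difference of residual weights in two stored states. Hubs of infinite weight are never bought.

It follows that THIN takes $\epsilon^{-O(1/\epsilon)}2^j\log^2N$ steps. Advancing a state now updates $O(\log N)$ guards. This gives the time bound. The output of a band has $\epsilon^{-O(1/\epsilon)}2^j$ vertices. It is replaced only when $t_j$ changes, and otherwise it gains at most one vertex per update. This gives the recourse bound.

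It remains to bound the weight. The rounds of the chain do not depend on the random choices. Fix $\sigma$, which determines the bands, the hubs and the counted charges. Let $\bar\lambda(v)$ be the sum of all counted charges of $v$, and let $\pi_v=\varphi(\bar\lambda(v)/w(v))$. Let $F^\circ$ be the set of vertices of $F$ that are output by the band that first chose them.

If $v\in\widehat F$, then $\theta_v\le\pi_v$ or $v\in F^\circ$. These two events are independent. Indeed, if $v\in F$ is a hub of its own band, the second event is certain. If it is not, the second event depends only on the thresholds of the hubs of that band. By convexity, $1-\varphi(x)\le\kappa(1-x)$ on $[0,1]$. Summing over the vertices of finite weight, we obtain
$$\mathbb E\,w(\widehat F)\le\sum_vw(v)\pi_v+\kappa\,\mathbb E\sum_{v\in F^\circ}\big(w(v)-\bar\lambda(v)\big).\tag{8}$$
For $v\in F$, the difference $w(v)-\bar\lambda(v)$ is the sum of its uncounted charges. We divide the right side of (8) among the rounds.

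A bad round has no counted charges. By (6), its share is at most $4\kappa y_i\mu_i$.

Now consider a band, and let $Q$ be the set of its hubs outside $P$. Suppose that the band raises $\lambda(v)$ from $a$ to $b$ for a hub $v$. Since $\varphi$ is convex and $\varphi'=\frac\kappa2(1+\varphi)$,
$$w(v)\Big(\varphi\big(\tfrac b{w(v)}\big)-\varphi\big(\tfrac a{w(v)}\big)\Big)\le\frac\kappa2\Big(1+\varphi\big(\tfrac b{w(v)}\big)\Big)(b-a)\le\frac\kappa2\big(1+\Pr[v\in P]\big)(b-a).$$
The left sides, summed over the bands, give $w(v)\pi_v$. Hence the share of a good round $i$ in the first sum of (8) is at most
$$\kappa y_i\,\mathbb E\big[\delta_i(P)+\tfrac12\delta_i(Q)\big].$$

The share of this round in the second sum comes from vertices of $F^\circ\cap F_i$ that are not hubs of the band. They are of three kinds:

* the vertices of $A\cap F_i$;
* the vertices recalled by the band, of which there are at most $t-t_j\le r$, by (4);
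* vertices first chosen in lower bands, of which there are at most $r+(t-t_j)\le2r$, by Lemma 3.

If $r=0$, the last two kinds do not occur. Otherwise each such vertex has $\delta_i(v)<1+\epsilon\mu_i/r$, and together they have cycle degree at most $3r+3\epsilon\mu_i\le6\epsilon\mu_i$. The whole share of the round is therefore at most
$$\kappa y_i\,\mathbb E\big[\delta_i(A\cap F_i)+\delta_i(P)+\tfrac12\delta_i(Q)+6\epsilon\mu_i\big].$$

Each $v\in A\cap F_i$ was kept because of a cycle of $G_{t_j}$ that avoids $P$, $A\setminus\{v\}$ and all vertices chosen before $v$. By (5), this cycle lies in $S_i^+$. By (7), and since the round is good, $|P|+|Q|\le4\epsilon\mu_i$. Lemmas 1(a) and 2, applied to $S_i^+$, give
$$\delta_i(A\cap F_i)+\delta_i(P)+\tfrac12\delta_i(Q)\le2(1+\epsilon)\mu_i+8\epsilon\mu_i.$$
So the share of a good round is at most $\kappa(2+16\epsilon)y_i\mu_i$.

Finally we average over $\sigma$. A round of level $l$ is bad only if some $j\equiv\sigma\pmod g$ satisfies $0\le l-j<\log_2(g/\epsilon^3)$. By the choice of $g$, this has probability at most $\epsilon$. Summing over the rounds gives $\mathbb E\,w(\widehat F)\le\kappa(2+20\epsilon)Y$, and Theorem 5 completes the proof. □

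## 4 Lower bounds

We now show that the ratio of MAINTAIN is optimal, and that random algorithms also cannot approach 2. Let $\omega=0.56714\ldots$ be the solution of $\omega=-\ln\omega$, and let $\rho^*=1/(1-\omega)=2.3102\ldots$

**Theorem 7** *Consider algorithms with polynomial preprocessing and update time.*

*a) Assume (H2). For every $\rho<3$ there is an $\eta>0$ such that no deterministic algorithm has ratio $\rho$ and recourse $O(n^\eta)$.*

*b) Assume (H1). For every $\rho<\rho^*$ there is an $\eta>0$ such that no random algorithm has ratio $\rho$ and recourse $O(n^\eta)$.*

Both parts use one construction and one preliminary lemma. We may assume $\rho\ge2$. Let $\Gamma=(U,E)$ be a simple graph without isolated vertices, let $\tau$ be the size of its smallest vertex cover, and let $M$ be a maximal matching. Fix a small rational constant $\gamma>0$ and a constant depth $h$, both chosen below. Let $\eta=1/(2h+2)$, and let $R=C|E|^2$ for a large integer constant $C$.

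The dynamic graph contains the vertices of $U$, each of weight 1. For each $i\le h$ and $e\in E$ it also contains a *bundle* $(i,e)$. This is a set of $n_i=R^{h+1-i}$ vertices, each of weight $\gamma/n_i$. To *attach* the bundle is to join each of its vertices to both endpoints of $e$. The number of vertices is $n\le R^{h+1}$.

We run the given algorithm on the updates made by the procedure below, and write $F$ for the set that it holds. The first call is TEST$(1,E)$ in part (a) and TEST$(1,M)$ in part (b).

**ALGORITHM Test$(i,E_i)$**

**Input:** *A depth $i\le h+1$ and a set $E_i\subseteq E$.*
**Output:** *A sequence of updates.*

1. If $i=h+1$, insert two copies of every edge of $\Gamma$, delete them again, and **Return**.
2. Attach the bundles $(i,e)$, for all $e\in E_i$ in part (a) and for all $e\in M$ in part (b).
3. **Repeat** $R$ times:
   * $E_{i+1}\leftarrow\{e\in E_i:$ at most $2\gamma n_i$ vertices of bundle $(i,e)$ are outside $F\}$;
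   * TEST$(i+1,E_{i+1})$.
4. Delete the edges inserted in step 2.

The simulation takes polynomial time. In part (b) the updates do not depend on $F$, so they form a fixed sequence. A vertex cover of $\Gamma$ is a FVS at all times, and so $\mathrm{OPT}_t\le\tau$.

**Lemma 8** *Choose a call of depth $h+1$ uniformly at random. Let $E_1\supseteq\cdots\supseteq E_{h+1}$ be the arguments of the calls that lead to it. With probability at least $1-\gamma$, the following hold for every $i\le h$, throughout the one of these calls that has depth $i+1$.*

*(i) For $e\in E_{i+1}$, the part of $F$ in bundle $(i,e)$ weighs at least $(1-3\gamma)\gamma$.*

*(ii) For $e\in E_i\setminus E_{i+1}$, the set $F$ contains an endpoint of $e$.*

**Proof.** The calls of any one depth make at most $4|E|R^h$ updates of their own. Since $n^\eta\le\sqrt R$, the expected total number of changes to $F$ is $O(h|E|R^{h+1/2})$.

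There are $R^i$ calls of depth $i+1$, and they are disjoint in time. By Markov's inequality, a random one sees more than $\gamma n_i$ changes with probability $O(h|E|/(\gamma\sqrt R))$. For large $C$ this is at most $\gamma/h$, and also $\gamma n_i\ge1$.

Suppose that for every $i$ the call of depth $i+1$ sees at most $\gamma n_i$ changes. Then (i) follows from the definition of $E_{i+1}$. If $e\in E_i\setminus E_{i+1}$, then more than $\gamma n_i$ vertices of its bundle, and so at least two, are outside $F$ at each moment of the call. These two form a cycle with the endpoints of $e$, which gives (ii). □

We can now prove part (a) of Theorem 7. Choose $\alpha$ with $\rho-1<\alpha<2$, and let $\Gamma$ have maximum degree $\Delta=\Delta(\alpha)$. Then $|E|\le\Delta\tau$. Take $h=\lceil\gamma^{-2}\rceil$. Consider the start of a call of depth $h+1$ for which the conclusions of Lemma 8 hold.

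The attached bundles form a FVS of weight $z=\gamma\sum_{i\le h}|E_i|$. By (i), the part of $F$ in the bundles weighs at least $(1-3\gamma)(z-\gamma|E|)$. Therefore
$$|F\cap U|\le\rho\min(z,\tau)-(1-3\gamma)z+\gamma|E|\le(\rho-1+3\gamma+\gamma\Delta)\tau.$$
By (ii), the set $F\cap U$ covers all edges outside $E_{h+1}$. By (i), $(1-3\gamma)\gamma h|E_{h+1}|\le\rho\tau$, so $|E_{h+1}|=O(\gamma\tau)$.

Adding an endpoint of each uncovered edge to $F\cap U$ thus gives a vertex cover of size at most $(\rho-1+O(\gamma\Delta))\tau$. We form such a cover at the start of every call of depth $h+1$ and keep the smallest. For small $\gamma$ this is an $\alpha$-approximation, contrary to (H2). □

We turn to part (b). Let $m=|M|$. If $\tau>(1+\gamma)m$, the endpoints of $M$ form a vertex cover of size less than $2\tau/(1+\gamma)$. Assume therefore that $\tau\le(1+\gamma)m$, and take $h=\lceil\gamma^{-1}\ln\frac\rho{\rho-1}\rceil$.

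For the random call of Lemma 8, put $x_i=\mathbb E|E_{i+1}|/m$ and $z_i=\gamma(x_1+\cdots+x_i)$. At the start of the call of depth $i+1$, the attached bundles form a FVS of weight $i\gamma m$. By (i), the part of $F$ in the bundles has expected weight at least $(z_i-O(\gamma))m$. By (ii), and because $M$ is a matching, $\mathbb E|F\cap U|\ge(1-x_i-\gamma)m$. Hence
$$z_i+1-x_i\le\rho i\gamma+O(\gamma).$$
Let $D_i=z_i-\rho i\gamma-(\rho-1)$. Then $D_0=-(\rho-1)$, and
$$D_i-D_{i-1}=\gamma(x_i-\rho)\ge\gamma D_i-O(\gamma^2).$$
Since $h\gamma=O(1)$, it follows that $D_h\ge-(\rho-1)(1-\gamma)^{-h}-O(\gamma)\ge-\rho-O(\gamma)$. Equivalently,
$$z_h\ge\rho\ln\frac\rho{\rho-1}-1-O(\gamma).$$

Once the last call has inserted its double edges, $F\cap U$ is a vertex cover of $\Gamma$. Conclusion (i) still applies, so
$$\mathbb E|F\cap U|\le\rho\tau-(z_h-O(\gamma))m\le\Big(\rho+1-\rho\ln\frac\rho{\rho-1}+O(\gamma)\Big)\tau.$$
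The condition $\rho<\rho^*$ says that $(\rho-1)/\rho<\omega$, that is, $\rho-1<\rho\ln\frac\rho{\rho-1}$. For small $\gamma$, the last factor is therefore a constant below 2.

Returning the smaller of $F\cap U$ and the set of endpoints of $M$ gives, in both cases, an expected ratio bounded by a constant below 2. By Markov's inequality and repetition, this contradicts (H1). □

The largest and smallest weights in this construction differ by a factor polynomial in $n$. Theorem 7 thus concerns the general WFVS problem, and does not apply to Bayesian networks with small domains. For general weights, the best ratio of a random algorithm lies between $\rho^*$ and $4\ln2$, and its exact value remains open.
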